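# Learning Control Lyapunov Functions from Demonstrations without a Verifier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Control Lyapunov functions can be learned from a black-box demonstrator if a verifier searches the state space for counterexamples. That search is NP-hard in general. We show that it can be omitted, and we determine the price. Suppose the demonstrator has an unknown Lyapunov function that is a positive semidefinite form in $s$ known features, and the safe set leaves room for this function to grow by a factor slightly above $s$. We construct a controller that learns while it runs and solves only convex programs. With sufficiently fast sampling, it is safe at all times under every admissible disturbance. Over its whole lifetime, it requests a number of demonstrations nearly linear in the number of unknown coefficients.

The factor $s$ is optimal up to a logarithm for controllers that know the plant through subexponentially many point evaluations. For quadratic functions of $n$ variables and room for a factor $M$, such controllers need $e^{\Omega(n/M)}/O(M)$ demonstrations in the worst case. For $15\le M\le n$ we match this exponent up to a factor $\log M$.

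## I. Introduction

We study how to replace an expensive controller by a cheap one, with worst-case guarantees and without solving a verification problem. Ravanbakhsh and Sankaranarayanan [1], [2] carry out such a replacement by learning a control Lyapunov function (CLF). Their *learner* proposes a candidate, their *verifier* finds a state where the candidate fails, and their *demonstrator*, typically a model predictive controller, supplies a good input at that state. Each demonstration is a linear constraint on the unknown coefficients, so a cutting-plane method needs few rounds.

The difficulty is then concentrated in the verifier, which must decide polynomial inequalities over the whole safe set. This is NP-hard in general, semidefinite relaxations can return counterexamples that are not states, and a global model of the plant is required.

An alternative is to run the candidate and call the demonstrator only when the candidate fails at the *current* state. Cutting planes still bound the number of calls. However, a failure may be noticed too late for the demonstrator to help. We show how to choose candidates so that this never happens, provided the safe set has some room to spare. We also show that this room is necessary.

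### A. Illustrative Example: Two Possible Demonstrators

Consider the plant
$$\dot z=(1-z^2-2u)z,\qquad \dot y=u-y,\qquad u\in[0,1],$$
started at $z=K^{-1/2}$, $y=0$, with $K$ large. The function $V_1=z^2+Ky^2$ satisfies $\dot V_1\le 2-V_1$ under $u=0$. The function $V_2=Kz^2+y^2$ satisfies $\dot V_2\le2-V_2$ under $u=1$. Both start at or below $1$.

A controller that adopts $V_1$ can apply $u=0$ forever without seeing a failure, while $V_2$ rises to $K$. If $V_2$ describes the demonstrator, the state has silently left the region that the demonstrator protects.

*Dominating the Unknown Function:* The candidate $K(z^2+y^2)$ lies above both functions. No input keeps it below $2$ forever (see Step 4 in the proof of Theorem 3). Its decrease condition therefore fails, prompting a query, while $V_1$ and $V_2$ are still small. We will choose candidates that dominate *every* function consistent with the data, up to a factor of about $s$.

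A second problem remains. Each revision of the candidate can raise its value at the current state, and these jumps could compound. Our main device prevents this. We bias the choice of candidate toward the current state, with a strength proportional to what has recently been learned.

*Contributions:* Assume that the demonstrator has a Lyapunov function that is a positive semidefinite form in $s$ features. Its *clearance* (Definition 1) is the factor by which it can grow before the state may leave the safe set.

1. With clearance slightly above $s$ and fast sampling, $\tilde O(r)$ demonstrations give safety forever, where $r$ is the number of unknown coefficients (Theorem 1). The plant may be unknown if the derivative of the function has a suitable bound that is linear in known features.
2. For a nonnegative Lyapunov function in an arbitrary linear template with $\ell$ basis functions, and a plant that can be evaluated, clearance $2\sqrt{\ell+1}$ and $\tilde O(\ell^2)$ demonstrations suffice (Corollary 1).
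3. For quadratic functions in $n$ variables and a plant accessed by subexponentially many point evaluations, we find the trade-off between clearance and demonstrations, up to logarithms in the exponent (Theorems 2 and 3). Clearance $o(n/\log n)$ forces superpolynomially many demonstrations. With a verifier, clearance $1$ is enough.

The safety guarantee assumes that the unknown function exists, whereas the output of a verifier is correct unconditionally. Remark 1 describes what survives without the assumption.

## II. Background

We consider plants with smooth vector fields that are affine in the input $u$ and the disturbance $w$:
$$\dot x=f(x,u,w)=f_0(x)+\sum_i f_i(x)u_i+\sum_j e_j(x)w_j .$$
The sets $U\ni u$ and $W\ni w$ are polytopes. The safe set $S$ is compact, and the initial set $I$ lies in its interior.

The controller measures the state every $\tau$ time units and holds its input in between. Its life is a sequence of *episodes*, possibly a single infinite one. An adversary chooses the initial state of each episode in $I$, the measurable disturbance, and the sampling instant at which the episode ends. The *demonstrator* is an arbitrary map $\mathcal D:S\to U$.

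Fix smooth features $m(x)\in\mathbb R^s$ with $m_1\equiv1$, and put $Z=mm^t$. A symmetric matrix $P$ defines the function $m^tPm=\langle P,Z\rangle$. Quadratic templates correspond to $m=(1,x)$. Let $Y(x,u,w)$ be the derivative of $Z$ along $f$. All norms are Euclidean or Frobenius norms.

A *candidate* $c\in\mathbb R^r$ specifies a function $V_c=m^tPm$ and a predicted rate $R_c(x,u)$. We treat two settings together.

* **Evaluable plant.** The controller can evaluate the vector fields at the current state. Here $c=P$, $r=s(s+1)/2$, and $R_c(x,u)=\max_{w\in W}\langle P,Y(x,u,w)\rangle$.
* **Unknown plant.** The controller knows smooth features $\psi(x,u)\in\mathbb R^d$, affine in $u$. Here $c=(P,q)$, $r=s(s+1)/2+d$, and $R_c(x,u)=q\cdot\psi(x,u)$.

**Definition 1 (Certificate).** Fix $H\ge1$. A candidate $c^*$ with $P^*\succeq0$ is a *certificate* if, writing $V^*=V_{c^*}$, we have $V^*\le H$ on $I$ and
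$$\nabla V^*\cdot f(x,u,w)\le R_{c^*}(x,u),\qquad R_{c^*}(x,\mathcal D(x))\le 1-V^*(x)$$
for all $x\in S$, $u\in U$, $w\in W$. It has *clearance* $M$ if $V^*>M(1+H)$ on $\partial S$.

The first inequality is automatic for an evaluable plant. For an undisturbed plant that is linear in unknown parameters $\theta$, it holds with $q^*=\theta\otimes P^*$ and suitable $\psi$.

The second inequality gives $V^*(x(t))\le1+He^{-t}$ under the demonstrator. Any inequality $\dot V\le\lambda(\gamma-V)$ with $\lambda,\gamma>0$ takes this form after rescaling time and $V$. If $\dot V\le-\lambda V$, then $\gamma$ can be arbitrarily small, which covers convergence to an arbitrarily small sublevel set.

Let $G\ge2$ bound $H$, $|c^*|$, and the norms over $S$ of $Z,Y,\psi$ and of their derivatives along trajectories, with the arguments $u,w$ frozen. Then, along any trajectory in $S$,
$$
\begin{aligned}
|V_c(x(t))-V_c(x(t'))|&\le G|c|\,|t-t'|,\\
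|R_c(x(t),u)-R_c(x(t'),u)|&\le G|c|\,|t-t'|,
\end{aligned}\tag{1}
$$
and $V_c$ and $R_c$ are $G$-Lipschitz in $c$. The number of demonstrations will depend on $G$ only through $\log G$.

## III. Algorithmic Learning Framework

**Definition 2 (Problem Statement).** The controller is given $H$, $G$, the features, the sets $U$ and $W$, and access to $\mathcal D$. It is not given $c^*$. It must keep the state in $S$ in every episode, while making few queries to $\mathcal D$ in total.

Fix $\varepsilon\in(0,1]$ and set
$$\delta=\frac{\varepsilon}{12G\sqrt s},\quad \Delta=2G\sqrt r,\quad a=\frac r{\varepsilon s},\quad \nu=r+as,\quad \eta=\log\frac98,$$
$$\Xi=\nu\log\frac\Delta\delta,\qquad \Lambda=\frac2\varepsilon\Big(1+\log\frac\Xi\eta\Big),\qquad \kappa=\frac{2\Delta G^2}{\delta^2}.$$
Note that $\nu/a=(1+\varepsilon)s$. We require
$$\tau\le\tau_0:=\frac{\varepsilon}{18\,G\Lambda\Xi\Delta^2\kappa^2}.\tag{2}$$
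The quantity $1/\tau_0$ is polynomially bounded in $G$, $r$ and $1/\varepsilon$.

### A. The Learning Controller

The controller keeps a polytope $C$ of candidates. Initially $C=[-2G,2G]^r$ in orthonormal coordinates, so $|c|\le\Delta$ on $C$.

Let $\mathbb B$ be the unit ball. A pair $(c,B)$ is *admissible* if $B\succ0$, $c+B\mathbb B\subseteq C$, and the matrix $P$ of the center $c$ satisfies $P\succeq\delta\,\mathrm{Id}$. The admissible pairs form a convex set. For a *tilt* $p\ge0$, define
$$\Psi_p(x,C)=\max_{(c,B)\text{ admissible}}\ \log\det B+a\log\det P+p\log V_c(x),\tag{3}$$
and let $c_p$ be the optimal center. The maximum exists by compactness, and Lemma 2 shows that $c_p$ is unique. Neither $\Psi_0$ nor $c_0$ depends on $x$.

The first term of (3) alone gives the learner of [1]. The second produces domination. The third favors candidates that regard the current state as dangerous.

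We use three tests, where $x^+$ denotes the next sampled state:
$$
\begin{aligned}
&\text{(T1)}&& V_c(x)\le H+\varepsilon,\\
&\text{(T2)}&& R_c(x,u)\le1+\varepsilon-V_c(x),\\
&\text{(T3)}&& V_c(x^+)-V_c(x)\le\tau\,(R_c(x,u)+\varepsilon).
\end{aligned}
$$
To *cut* is to add such an inequality in $c$ to $C$. For an evaluable plant, a cut of type (T2) replaces the maximum over $w$ by a single $w$ that attains it for the current candidate.

The controller also keeps a *budget* $b$ and an *anchor* $A$. At the start of an episode it sets $b=1+3\varepsilon+H$, and it cuts with (T1) if $c_0$ violates (T1) at the initial state. At each sampling instant it proceeds as follows.

1. If $V_{c_0}(x)\le b$, set $A=\Psi_0(C)$.
2. Set $p=\Lambda(A-\Psi_0(C))$ and take the candidate $c=c_p$.
3. Look for $u\in U$ satisfying (T2). If there is none, query $u=\mathcal D(x)$, cut with (T2), and return to step 1.
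4. Hold $u$ for time $\tau$. If $c$ violates (T3), cut with (T3). Replace $b$ by $b^+=b+\tau(1+3\varepsilon-b)$.

After $k$ periods of an episode, $b=1+3\varepsilon+H(1-\tau)^k$. Step 3 is linear programming. Problem (3) is a determinant maximization problem [5] with $O(r^2)$ variables and one conic constraint per inequality of $C$. As in [1], we assume that these convex programs are solved exactly.

**Lemma 1.** Let $\hat c$ be a certificate $c^*$ with $P^*$ replaced by $P^*+2\delta\,\mathrm{Id}$. As long as the state has remained in $S$:

1. Each cut is linear and removes the candidate that caused it.
2. The pair $(\hat c,\delta\,\mathrm{Id})$ is admissible.
3. We have $\nu\log\delta\le\Psi_0(C)\le\nu\log\Delta$, and hence $p\le\Lambda\Xi$.

*Proof.* 1) If no input satisfies (T2), then $\mathcal D(x)$ does not. For an unknown plant all three tests are linear. For an evaluable plant (T3) never fails, because (1) gives $V_c(x^+)-V_c(x)\le\tau(R_c(x,u)+G\Delta\tau)$ and $G\Delta\tau\le\varepsilon$.

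2) Let $|c-\hat c|\le\delta$. Then $|c-c^*|\le3\delta\sqrt s=\varepsilon/(4G)$, so $c$ lies in the initial cube. Moreover $V_c$ and $R_c$ are within $\varepsilon/4$ of $V^*$ and $R_{c^*}$. Hence $c$ satisfies (T1) on $I$, and (T2) with $u=\mathcal D(x)$. By (1),
$$V_c(x^+)-V_c(x)\le V^*(x^+)-V^*(x)+\tfrac{\varepsilon\tau}4\le\tau\big(R_c(x,u)+G^2\tau+\tfrac\varepsilon2\big).$$
Since $G^2\tau\le\varepsilon/2$, it also satisfies (T3).

3) The lower bound follows from 2). The upper bound holds because the eigenvalues of $B$ and $P$ are at most $\Delta$. ∎

### B. Learner: Tilted Ellipsoids

The volume reduction of the inscribed ellipsoid method [3], [4] survives the addition of a concave function of the center.

**Lemma 2 (Progress).** Let $J$ be the objective of (3), let $(c,B)$ be optimal, and let $(c',B')$ be admissible. Then
$$J(c',B')\le J(c,B)-\frac{|c-c'|^2}{8\Delta^2}.\tag{4}$$
Moreover, a cut that removes $c$ lowers $\Psi_p(x,C)$ by at least $\eta$.

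*Proof.* An affine change of coordinates preserves ratios of volumes. Choose one in which the two ellipsoids are $-v+\mathbb B$ and $v+D\mathbb B$, with $D$ positive diagonal. Their convex hull lies in $C$ and has support function
$$\sigma(y)=\max\{|y|-v\cdot y,\ |Dy|+v\cdot y\}.$$
Multiplying $\sigma+v\cdot y\ge|y|$ by $\sigma-v\cdot y\ge|Dy|$ gives $\sigma(y)^2\ge y^t(D+vv^t)y$. So the hull contains $(D+vv^t)^{1/2}\mathbb B$. By convexity it also contains $\frac12(\mathrm{Id}+D)\mathbb B$.

Both new ellipsoids are centered at the midpoint of $c$ and $c'$, and the last two terms of $J$ are concave in the center. Optimality of $(c,B)$ therefore gives
$$J(c,B)-J(c',B')\ge\max\Big\{\log(1+v^tD^{-1}v),\ \log\frac{(1+d_0)^2}{4d_0}\Big\},\tag{5}$$
where $d_0$ is the smallest diagonal entry of $D$.

The number $v^tD^{-1}v$ is the squared gauge of $v$ with respect to $D^{1/2}\mathbb B$. This ellipsoid lies in $C$, so its semi-axes in the original coordinates are at most $\Delta$. Hence $v^tD^{-1}v\ge|c-c'|^2/(4\Delta^2)$. Now (4) follows from $\log(1+y)\ge y/2$ on $[0,1]$.

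After a cut that removes $c$, no admissible ellipsoid contains $c$. Then $|2D^{-1}v|\ge1$, so $v^tD^{-1}v\ge d_0/4$. If $d_0\ge1/2$, the first term in (5) is at least $\eta$. Otherwise the second term is. ∎

Define
$$h_p(x,C)=\frac{\nu+p}{a+p}\,V_{c_p}(x).$$
The next lemma shows that $h_p$ bounds all remaining candidates, and that the bound improves as the tilt grows.

**Lemma 3 (Domination).** Fix $x$ and $C$.

1. Every $c'\in C$ with $P'\succeq\delta\,\mathrm{Id}$ satisfies $V_{c'}(x)\le h_p$.
2. As $p$ grows, $V_{c_p}(x)$ is nondecreasing and $h_p$ is nonincreasing.

*Proof.* Let $(c,B)$ be optimal for $p$. Let $(c',B')$ be admissible, or let $c'$ be as in 1) with $B'=0$. Put $\theta=V_{c'}(x)/V_c(x)$. The derivative of $J$ toward $(c',B')$ is nonpositive, which reads
$$\operatorname{tr}(B^{-1}B')+a\operatorname{tr}(P^{-1}P')+p\theta\le\nu+p.\tag{6}$$
Choose a basis of $\mathbb R^s$ in which $P=\mathrm{Id}$ and $m(x)$ is a multiple of the first basis vector. Then $P'_{11}=\theta$, and (6) gives $(a+p)\theta\le\nu+p$. This proves 1).

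For 2), let $(c',B')$ be optimal for $p'>p$. Comparing both pairs under both objectives gives $(p'-p)\log\theta\ge0$, so $\theta\ge1$. If $\theta=1$, then $h_{p'}\le h_p$ because $\nu\ge a$. Assume $\theta>1$, and write $\mu=\nu-a$, $\alpha=a+p$, $\alpha'=a+p'$.

Give weight $1$ to each eigenvalue of $B^{-1}B'$, and weight $a$ to each $P'_{ii}$ with $i\ge2$. These positive numbers have total weight $\mu$. Let $\beta$ be their weighted mean. Then (6) says
$$\mu\beta\le\mu-\alpha(\theta-1).$$
Now apply (6) with the roles of the two pairs exchanged. We have $(P'^{-1})_{ii}\ge1/P'_{ii}$, and the weighted mean of the reciprocals is at least $1/\beta$. Thus
$$\mu/\beta\le\mu+\alpha'(\theta-1)/\theta.$$
Multiplying the last two inequalities and cancelling $\theta-1$ yields $\theta\alpha(\mu+\alpha')\le\alpha'(\mu+\alpha)$. This is $h_{p'}\le h_p$. ∎

### C. A Joint Potential for Learning and Control

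Set $\Theta_0=\log h_0$ and, for $p>0$,
$$\Theta_p(x,C)=\frac1p\int_0^p\log h_t(x,C)\,dt.$$
By Lemma 3, $\Theta_p$ is nonincreasing in $p$, and $\Theta_p\ge\log h_p$. The function $\Psi_p$ is a maximum of affine functions of $p$, with subgradient $\log V_{c_p}(x)$. Therefore
$$p\,\Theta_p(x,C)=\Psi_p(x,C)-\Psi_0(C)+\int_0^p\log\frac{\nu+t}{a+t}\,dt.\tag{7}$$

The first cut after the anchor is set removes $c_0$, so it lowers $\Psi_0$ by at least $\eta$. Consequently, every positive tilt used by the controller lies in $[\Lambda\eta,\Lambda\Xi]$.

**Lemma 4 (Effect of a Cut).** Fix $x$ and $A$. Suppose a cut removes $c_p$ and changes $(C,p)$ to $(C',p')$. Then
$$\Theta_{p'}(x,C')-\Theta_p(x,C)\le
\begin{cases}
\dfrac1\Lambda,&p=0,\\[2mm]
-\dfrac\eta{p'}+\dfrac2\Lambda\log\dfrac{p'}p,&p>0.
\end{cases}$$

*Proof.* We omit $x$. Since $\Psi_0(C)-\Psi_0(C')=(p'-p)/\Lambda$, equation (7) gives, for every $t>0$,
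$$t\,\Theta_t(C')-t\,\Theta_t(C)=\Psi_t(C')-\Psi_t(C)+\frac{p'-p}\Lambda.\tag{8}$$
Put $\zeta=(1-p/p')/\Lambda$. Taking $t=p'$ and using monotonicity in the tilt, we get $\Theta_{p'}(C')\le\Theta_p(C)+\zeta$. This settles the case $p=0$.

Let $p>0$. If $p'\ge2p$, then $\eta/p'\le1/(2\Lambda)\le\zeta$, so the increase is at most $2\zeta-\eta/p'$. If $p'<2p$, take $t=p$ in (8) and use Lemma 2:
$$\Theta_{p'}(C')\le\Theta_p(C')\le\Theta_p(C)-\frac\eta p+\frac{p'-p}{p\Lambda}\le\Theta_p(C)-\frac\eta{p'}+2\zeta.$$
In both cases we finish with $1-p/p'\le\log(p'/p)$. ∎

**Lemma 5 (Effect of Motion).** Fix $C$ and $0<p\le\Lambda\Xi$. Suppose the state moves from $x$ to $x^+$ inside $S$ in one period. Let $c$ be the optimal center at $x$, and define $g(c')=(V_{c'}(x^+)-V_{c'}(x))/V_{c'}(x)$. Then $|g(c)|\le\kappa\tau$ and
$$\Theta_p(x^+,C)-\Theta_p(x,C)\le g(c)+\frac{\varepsilon\tau}{9G}.$$

*Proof.* Admissible centers satisfy $V_{c'}\ge\delta$, because $m_1=1$. So by (1), on the convex set of admissible centers, $|g|\le\Delta G\tau/\delta\le\kappa\tau$ and $|\nabla g|\le G\tau/\delta+\Delta G^2\tau/\delta^2\le\kappa\tau$.

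Let $c'$ be the optimal center at $x^+$. By (4) and $\log(1+g)\le g$,
$$\Psi_p(x^+,C)-\Psi_p(x,C)\le p\,g(c')-\frac{|c-c'|^2}{8\Delta^2}\le p\,g(c)+2p^2\Delta^2\kappa^2\tau^2.$$
Divide by $p$ and apply (7) and (2). ∎

### D. Safety and Termination

**Theorem 1.** In either setting of Section II, suppose that $\mathcal D$ has a certificate with clearance $e^{6\varepsilon}s$ and that $\tau\le\tau_0$. Then the following hold for all episodes and disturbances.

1. The state stays in the interior of $S$. At time $t$ after the start of any episode,
$$V^*(x(t))\le e^{6\varepsilon}s\,(1+He^{-t}).$$
2. The total number of cuts, and hence of demonstrations, is $O\big(\varepsilon^{-2}r\log^3(Gr/\varepsilon)\big)$.
3. The tilt is positive at only finitely many sampling instants. Thus the controller eventually uses one fixed candidate.

*Proof.* We argue by induction on the sampling instants, assuming that the state has stayed in $S$ so far.

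*Step 1: Zero tilt.* We claim that at step 2 of the controller, $p=0$ if and only if $V_{c_0}(x)\le b$. Step 1 of the controller ensures the "if" direction. In particular, the anchor is set at the start of each episode, when $c_0$ satisfies (T1).

Conversely, if $p=0$, there has been no cut since the anchor was last set. At that time $V_{c_0}(x)\le b$. A period in which the candidate passes (T2) and (T3) satisfies
$$V_c(x^+)\le V_c(x)+\tau(1+2\varepsilon-V_c(x)).\tag{9}$$
This preserves $V_{c_0}(x)\le b$ and proves the claim.

*Step 2: Recoveries.* A *recovery* begins with a cut of type (T2) or (T3) made at $p=0$. It lasts until the anchor is next set or the episode ends. Put
$$\Phi=\Theta_p(x,C)-\log b.$$
When $p=0$, we have $\Phi\le\log((1+\varepsilon)s)$. When step 2 of the controller finds $p>0$, Step 1 and Lemma 3 give $V_{c_p}(x)\ge V_{c_0}(x)>b$, and so $\Phi>0$.

Consider a period of a recovery in which (T3) holds. By (9), $g(c)\le\tau((1+2\varepsilon)/b-1)$. Also $\log(b^+/b)\ge\tau((1+3\varepsilon)/b-1)-\tau^2$ and $b\le3G$. By Lemma 5, the change in $\Phi$ is at most
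$$-\frac{\varepsilon\tau}{3G}+\frac{\varepsilon\tau}{9G}+\tau^2\le-\frac{\varepsilon\tau}{9G}.\tag{10}$$

If (T3) fails, we first apply Lemma 4 at $x$, and then Lemma 5 with the new polytope and tilt. The motion and the update of $b$ together raise $\Phi$ by at most $3\kappa\tau\le\eta/(2\Lambda\Xi)$. We charge this amount to the cut. It is at most $\eta/(2p')$, and at most $1/(2\Lambda)$.

The logarithms in Lemma 4 telescope to at most $\log(\Xi/\eta)$. By the choice of $\Lambda$, after $N\ge1$ cuts of a recovery,
$$\Phi\le\log((1+\varepsilon)s)+\varepsilon-\frac{(N-1)\eta}{2p},\tag{11}$$
where $p$ is the current tilt.

*Step 3: Safety.* At the $k$th instant of an episode, Lemmas 1 and 3 and the upper bounds on $\Phi$ give
$$V^*(x)\le V_{\hat c}(x)\le h_p\le e^{\Phi}b\le e^{2\varepsilon}s\,(1+3\varepsilon+He^{-k\tau}).$$
During the next period, $V^*$ grows by at most $G^2\tau\le\varepsilon$ while the state is in $S$. Since $\tau\le\varepsilon$, this gives the bound in 1). That bound is below every value of $V^*$ on $\partial S$, so the state cannot reach $\partial S$. This closes the induction.

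*Step 4: Counting.* Suppose a recovery has made $N$ cuts and has lowered $\Psi_0$ by $\xi\ge\eta$. Its tilts are at most $\Lambda\xi$. If $N\ge2$, then $\Phi>0$ just before the last of these cuts. Hence (11) gives
$$N\le2+\frac{2\Lambda\xi}\eta(\log s+2)\le\frac\xi\eta\big(2+2\Lambda(\log s+2)\big).$$
In particular, the loop in steps 1–3 of the controller always ends.

The values $\xi$ of all recoveries sum to at most $\Xi$. There are at most $\Xi/\eta$ cuts of type (T1), since each removes $c_0$. The total number of cuts is thus at most
$$\frac\Xi\eta\big(3+2\Lambda(\log s+2)\big),$$
which proves 2). There are at most $\Xi/\eta$ recoveries, and each is finite by (10) and $\Phi>0$. This proves 3). ∎

The count does not depend on $\tau$ or on the number of episodes. The overshoot factor does not depend on the number $d$ of plant features. The final candidate need not be a CLF on all of $S$: the guarantee concerns the controller that stands ready to revise it.

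**Remark 1.** An untrusted demonstrator can be handled in part. Suppose we know $P_0\succeq0$ with $|P_0|\le G$ and $m^tP_0m>e^{6\varepsilon}s(1+H)$ on $\partial S$. Require $P\succeq P_0+\delta\,\mathrm{Id}$ of admissible centers, and raise an alarm if (3) becomes infeasible or $\Psi_0<\nu\log\delta$.

The proof used $\hat c$ only to bound $\Psi_0$ from below and $V^*$ from above. It therefore applies with $m^tP_0m$ in place of $V^*$, and the state stays in $S$ until the alarm, for any demonstrator. An alarm proves that no certificate with $P^*\succeq P_0$ and $|c^*|\le G$ exists. We claim nothing after the alarm.

General linear templates, as used in [1], reduce to ours by squaring.

**Corollary 1.** Let the plant be evaluable. Let $V$ be a linear combination of $\ell$ known smooth functions $g_1,\dots,g_\ell$. Suppose that $V\ge0$ and $\dot V\le1-V$ on $S$ under $\mathcal D$ for all disturbances, that $V\le H$ on $I$, and that $V>2\sqrt{\ell+1}\,(1+H)$ on $\partial S$. Then, with sufficiently fast sampling, a controller keeps the state in $S$ using $O(\ell^2\log^3(G\ell))$ demonstrations in total. Here $G$ refers to the function $V^2$ and the features $m=(1,g_1,\dots,g_\ell)$.

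*Proof.* The function $V^2$ is a positive semidefinite form in $m$, and its derivative is at most $2V(1-V)\le1-V^2$. Apply Theorem 1 with $\varepsilon=1/6$ and with $H^2$ in place of $H$. ∎

## IV. The Price of Omitting the Verifier

Throughout this section the plant is evaluable.

*With a Verifier:* Clearance $1$ suffices. Take $\varepsilon=1/4$ and always propose $c_0$. Let the verifier check (T1) on $I$, feasibility of (T2) on $S$, and $V_c\ge1+H-\varepsilon/4$ on $\partial S$. Each counterexample yields a cut that preserves the ball in Lemma 1, so the loop ends within $\Xi/\eta$ cuts. Under the resulting controller, (9) and (1) keep $V_c\le H+3\varepsilon$, so the state never reaches $\partial S$.

*Trading Demonstrations for Clearance:* Without a verifier, we can reduce the clearance by taking powers.

**Theorem 2.** Let $15\le M\le15s$, and suppose $\mathcal D$ has a certificate with clearance $M$. With sufficiently fast sampling, a controller that evaluates the plant only at the current state keeps the state in $S$ using $M^{60s/M}\cdot O(s^3\log^3(Gs))$ demonstrations in total.

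*Proof.* Let $k=\lceil15s/M\rceil$, so that $k\le s$ and $k\le30s/M$. The function $(V^*)^k$ is a positive semidefinite form in the coordinates of the symmetric tensor $m^{\otimes k}$. Their number is
$$s_k=\binom{s+k-1}k\le(2es/k)^k\le(M/e)^k.$$
By convexity of $v\mapsto v^k$, its derivative under $\mathcal D$ is at most $k(V^*)^{k-1}(1-V^*)\le1-(V^*)^k$. It is at most $H^k$ on $I$, and it exceeds $M^k(1+H)^k\ge e\,s_k(1+H^k)$ on $\partial S$. By the product rule, $k^2G^k$ can serve as $G$. Apply Theorem 1 with $\varepsilon=1/6$ and $r\le s_k^2$. ∎

*A Lower Bound:* The exponent $s/M$ is unavoidable, already for quadratic functions and one input. The next result is an oracle bound. The controller has unlimited computation and may query the demonstrator anywhere, but it has no symbolic description of the plant.

**Theorem 3.** Let $M\ge1$ and $n\ge17$ be integers. There is a family of plants and demonstrators with $2n+2$ states, one input, common sets $S,I,U,W$, and constants $H=1$ and $G=\mathrm{poly}(n,M)$, each member of which has a quadratic certificate with clearance $M$, such that the following holds.

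Consider any randomized controller that evaluates the plant at the current state as often as it likes, evaluates it at no more than $e^{n/4}$ other states, and requests at most
$$Q=\frac{e^{n/(3072M)}}{10^5M}$$
demonstrations. On some member of the family, an adversary drives the state out of $S$ with probability at least $1/4$.

*Proof.* Put $L=3\sqrt M$, $K=64L^2$, $k=4K=2304M$, $\Gamma=16(1+L^2)$, and $N=\lceil\frac14e^{3n/(4k)}\rceil$. Then $Qk/N\le1/8$.

*Step 1: Directions.* We choose $v_1,\dots,v_N\in\{\pm n^{-1/2}\}^n$ so that every $z\in\mathbb R^n$ lies in fewer than $k$ of the cones
$$\mathcal N_j=\{z:K(v_j\cdot z)^2>|z|^2\}.$$
This is trivial if $N<k$. Otherwise choose the vectors independently and uniformly.

A point in $k$ cones yields a signed sum of $k$ of the vectors with squared length above $k^2/K=4k$. A sum $X$ of $k$ random signs satisfies $\mathbb E\,e^{3X^2/(8k)}\le2$, by comparison with Gaussian moments. So a given signed sum is this long with probability at most $2^ne^{-3n/2}<e^{-0.8n}$. There are at most $(2N)^k\le e^{3n/4}$ signed sums, so a good choice exists.

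*Step 2: Instances.* The state is $(z,y,\xi,\omega)\in\mathbb R^n\times\mathbb R\times\mathbb R\times\mathbb R^n$. Let $U=[0,1]$, $W=[-n^{-1/2},n^{-1/2}]^n$, and
$$S=\{\max(|z|,|y|,|\xi|,|\omega|/\sqrt\Gamma)\le L\},\qquad I=\{(v_i/\sqrt K,0,0,0):i\le N\}.$$
Define
$$E_0=|z|^2+Ky^2,\qquad E_j=|z|^2+K(v_j\cdot z)^2+y^2\quad(1\le j\le N).$$

An instance is a pair of an index $j\in\{0,\dots,N\}$ and a vector $\sigma\in\{\pm n^{-1/2}\}^n$. Let $\chi(\omega)\in[0,\Gamma]$ be a standard smooth bump, equal to $\Gamma$ for $|\omega-\sigma|\le1/4$ and to $0$ for $|\omega-\sigma|\ge1/2$. The plant is
$$
\begin{aligned}
\dot z&=(1-|z|^2-2u-\chi\xi)\,z,&\qquad \dot y&=u-(1+\chi\xi)\,y,\\
\dot\xi&=-\xi+\chi E_j,&\qquad \dot\omega&=\Gamma(w-\omega).
\end{aligned}
$$
The demonstrator returns $1$ if $j\ge1$ and $z\in\mathcal N_j$, and returns $0$ otherwise.

Let $V=E_j+\xi^2+|\omega|^2/\Gamma$. The terms containing $\chi$ cancel in $\dot V$, so we ignore them. Where the demonstrator returns $0$, the $z$-part of $E_j$ equals $\alpha|z|^2$ with $1\le\alpha\le2$. Since $2\rho(1-\rho)\le9/8-\rho$ for all $\rho$, we get $\dot E_j\le9/4-E_j$. Where it returns $1$, the inequality $2y(1-y)\le1-y^2$ gives $\dot E_j\le1-E_j$. The other two terms of $V$ contribute at most $1-\xi^2-|\omega|^2/\Gamma$.

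Thus $\dot V\le4-V$. Also $V\le2$ on $I$ and $V\ge9M$ on $\partial S$. So $V/4$ is a certificate with $H=1$ and clearance $M$. All the quantities bounded by $G$ are polynomial in $n$ and $M$.

*Step 3: A large $E_j$ is fatal.* While $w=0$, the state stays in $S$ with $\xi=0$, $\omega=0$ and $y\ge0$. Suppose $E_j$ reaches $4L^2$, and let the adversary switch to $w=\sigma$. Measure time from this moment. Then $\chi=\Gamma$ for $t\ge2/\Gamma$, and $y$ and $\xi$ stay nonnegative.

Assume the state remains in $S$ until $t=4/\Gamma$. For any input,
$$\tfrac d{dt}(E_j+\xi^2)\ge-2(1+L^2)(E_j+\xi^2).$$
Hence $E_j+\xi^2\ge4L^2e^{-1/2}\ge2L^2$, and so $E_j\ge L^2$. It follows that $\dot\xi\ge\Gamma L^2/2$ on $[2/\Gamma,4/\Gamma]$. Then $\xi(4/\Gamma)\ge L^2>L$, a contradiction.

*Step 4: One of two energies becomes large.* Start an episode at $z=v_j/\sqrt K$ with $w=0$, and let $T=2\log K$. We claim that, for any input, $E_0$ or $E_j$ reaches $4L^2$ by time $T$.

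Otherwise $y<1/4$ and $|z|<1/4$ throughout, since $z$ stays on the ray of $v_j$. Then $\int_0^Tu=y(T)+\int_0^Ty\le(T+1)/4$, and
$$\log\frac{|z(T)|}{|z(0)|}\ge\frac{15}{16}T-\frac{T+1}2=\frac78\log K-\frac12.$$
This contradicts $|z(T)|/|z(0)|<\sqrt K/4$.

*Step 5: Indistinguishability.* The adversary runs $N$ episodes of length at least $T$, starting the $i$th at $z=v_i/\sqrt K$. It uses $w=0$ until the energy $E_j$ of the true instance reaches $4L^2$. It then applies Step 3, prolonging the episode if necessary.

Compare this with a reference run that has $\chi\equiv0$, $w\equiv0$ and demonstrator $\equiv0$, with the same random choices and query limits. The reference run does not depend on $(j,\sigma)$. The two runs agree until the adversary switches, unless one of two things happens in the reference run: the plant is evaluated at a point with $|\omega-\sigma|\le1/2$, or $j\ge1$ and a demonstration is requested with $z\in\mathcal N_j$.

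Choose $\sigma$ uniformly. The condition $|\omega-\sigma|\le1/2$ implies $\sigma\cdot\omega/|\omega|\ge\sqrt3/2$, which has probability at most $e^{-3n/8}$ by Hoeffding's inequality. Evaluations at the current state have $\omega=0$. So the first event has probability at most $e^{-n/8}\le1/8$.

If $E_0$ reaches $4L^2$ in the reference run with probability at least $1/2$, take $j=0$. The state then leaves $S$ with probability at least $3/8$.

Otherwise choose $j$ uniformly from $\{1,\dots,N\}$. By Step 4, $E_j$ reaches $4L^2$ in the reference run with probability at least $1/2$. By Step 1, the second event has probability at most $Qk/N\le1/8$. The state leaves $S$ with probability at least $1/4$.

In both cases some fixed instance attains the bound. ∎

## V. Related Work

*Learning Lyapunov Functions with a Verifier:* The demonstrator, the cuts derived from it, and the use of inscribed ellipsoids come from Ravanbakhsh and Sankaranarayanan [1], [2]. Chen et al. [6] use analytic centers in a similar loop. These methods certify a function before it is used. Theorem 1 gives up that unconditional certificate and a factor $s$ in clearance. In exchange it needs no global search, and its number of demonstrations is within logarithmic factors of what cutting planes achieve with a verifier.

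*Certificates from Data:* Boffi et al. [7] bound the probability that a learned certificate fails on a random trajectory. Koochakzadeh and Makin [8] do so for a replacement controller under a coverage condition. Robey et al. [9] obtain deterministic guarantees from sufficiently dense demonstrations. Our guarantee holds for adversarial disturbances and initial states, and needs neither coverage nor dense data.

*Learning with Expert Queries:* The closest query bound is that of Amortila et al. [10]. They call an expert when no action is consistent with a candidate value function, and they need $\tilde O(d)$ calls if the expert's value function is linear in $d$ features. Their learner can undo transitions, and their guarantee concerns the expected return of the final policy. Plaut et al. [11] allow irreversible dynamics and obtain regret and query counts that are sublinear in time, with rates that deteriorate with the dimension.

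Without an expert, Ho et al. [12] bound the number of violations made by an online controller, and Chen and Hazan [13] show that unknown linear plants can force a cost exponential in the dimension. We know of no earlier result that, without a verifier, combines zero violations in the worst case with a polynomial lifetime number of queries to an expert whose policy is unrestricted in form.

*Convex Geometry and Adaptive Control:* Lemma 2 adapts the argument of [3], [4]. Domination by a determinant maximizer is the mechanism of John's theorem [14], and Lemma 3(2) resembles Berwald's moment inequality [15]. Improving John's factor by tensor powers is due to Barvinok [16]. Nearly orthogonal directions produce a comparable square-root threshold in misspecified linear reinforcement learning [17], [18]. Joint Lyapunov functions for a state and an estimate are standard in adaptive control [19]. The new ingredient here is a tilt proportional to recent progress, together with the potential (7).

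## VI. Conclusion and Future Work

A demonstrator with a Lyapunov function in a known template can be replaced safely by a controller that solves convex programs and asks few questions, if the safe set has enough clearance. For quadratic functions of $n$ variables and plants known through point evaluations, the clearance needed for polynomially many questions lies between order $n/\log n$ and order $n$.

Our results are theoretical. The sampling period (2) and the constants of Theorem 3 are conservative, and we assume exact state measurements and exact solutions of (3). Open questions include removing the remaining logarithmic gap, allowing measurement noise, and identifying classes of plants for which constant clearance suffices.
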